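# Entropy Can Destabilize Quantile Critics: A Horizon Threshold for Tabular Distributional Soft Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional Soft Actor-Critic (DSAC) is supported by a convergence theorem for exact return distributions, but its critic stores only $N$ quantiles. We study how far that theorem extends to the quantile critic, in the tabular setting with exact updates and fixed uniform quantile fractions. In a deterministic MDP the optimal soft return is a point mass, so the critic can represent it without error. Let $H=1/(1-\gamma)$. If $H<N+1$, the iteration converges to this solution in every deterministic MDP. If $N\ge64$ and $H\ge2000N$, then at every temperature there is a deterministic MDP in which the solution is unstable. In the same range, with rewards in $[-1,1]$ and temperature at most $1/(100\log(2N+1))$, arbitrarily small reward noise at one state can make every initialization converge to a policy that loses at least $H/100$. For $N\ge 64$, the number of quantiles needed for stability is therefore $\Theta(H)$.

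## 1 Introduction

Modern reinforcement learning (RL) algorithms are assembled from components that are usually analyzed one at a time. Two of the most widely used are entropy regularization and distributional critics.

*Maximum entropy* (MaxEnt) RL replaces the greedy policy with a softmax policy and keeps a contractive Bellman operator (Nachum et al., 2017; Haarnoja et al., 2018). It avoids the multiple fixed points that arise when softmax weights are used without an entropy bonus (Asadi and Littman, 2017).

*Distributional* RL learns the law of the return. Bellemare et al. (2017) showed that ties between greedy actions can keep this law from converging, and asked whether stochastic policies behave better. For quantile critics, evaluation of a fixed policy is a contraction (Dabney et al., 2018), and its sampled version converges (Rowland et al., 2024). The quantile projection does not preserve means (Rowland et al., 2019), but for a fixed policy and bounded rewards the value error is $O(H^2/N)$ (Rowland et al., 2023).

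DSAC (Ma et al., 2025) combines the two components. Its Theorem 1 states that the distributional soft optimality iteration converges to a unique return distribution, which its authors attribute to a *smoothing effect* of entropy. Jhaveri et al. (2025) prove rates for a related operator on general action spaces, and Wang et al. (2026) prove a Cramér contraction for soft policy evaluation. These three guarantees concern unprojected operators. We therefore ask: *does entropy still stabilize distributional control when the critic stores quantiles?*

We show that it can do the opposite. In a deterministic MDP, soft value iteration and greedy quantile value iteration both converge to the exact answer, yet their combination can move away from it exponentially. Instability at a representable solution is familiar from Baird (1995), where parameters are shared between states. Our critic is a table.

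### 1.1 Our Contributions

First, we prove that the projected iteration converges in all deterministic MDPs when $H<N+1$, with an error linear in the reward noise if noise is added (Theorem 1).

Second, we show that for $N\ge64$ this range cannot be enlarged by more than a constant factor. For $H\ge2000N$, the true solution can be unstable (Theorem 2). At small enough temperature, there can also be a fixed point that loses a constant fraction of the return range. With arbitrarily small reward noise, this fixed point can attract every initialization (Theorem 3).

Third, we identify the mechanism. Projecting a mixture over actions rounds atom counts to integers, and $O(N)$ such roundings can turn a centered distribution into a larger copy of itself (Lemma 3).

## 2 Background

We consider MDPs with finitely many actions, a finite or countable state space, and deterministic transitions $s'=f(s,a)$. The reward $R(s,a)$ is uniformly bounded and has mean $r(s,a)$. The MDP has *noise at most $\sigma$* if $|R-r|\le\sigma$ always, and is *deterministic* if $\sigma=0$. We write $H=1/(1-\gamma)$. Norms are supremum norms and logarithms are natural.

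### 2.1 Maximum Entropy Reinforcement Learning

At temperature $\alpha>0$, the soft value of a policy is
$$V^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t\big(R_t-\alpha\log\pi(a_t|s_t)\big).$$
The optimal quantities satisfy
$$Q^*(s,a)=r(s,a)+\gamma V^*(s'),\qquad V^*(s)=\alpha\log\sum_a e^{Q^*(s,a)/\alpha},\qquad \alpha\log\pi^*=Q^*-V^*.$$
Iterating the first two equations is *soft value iteration*, a $\gamma$-contraction. The *loss* of $\pi$ is $\|V^*-V^\pi\|$.

### 2.2 Distributional Reinforcement Learning

The optimal soft return of Ma et al. (2025) is
$$Z^*(s,a)=R_0+\sum_{t\ge1}\gamma^t\big(R_t-\alpha\log\pi^*(a_t|s_t)\big),$$
where the trajectory starts at $(s,a)$ and follows $\pi^*$.

We identify a sorted vector $u=(u_1\le\dots\le u_N)$ with the uniform law on its atoms. Its mean is $\bar u$, and its *count function* is $n_u(t)=\#\{i:u_i>t\}$. The *quantile projection* of a law $\nu$ is the vector
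$$(\Pi\nu)_i=\inf\Big\{t:\nu((-\infty,t])\ge\tfrac{2i-1}{2N}\Big\}.$$
It minimizes the quantile regression loss at the midpoints of the fractions $i/N$.

## 3 Distributional Soft Control with a Quantile Critic

### 3.1 The Projected Iteration

A *table* $\theta$ assigns a sorted vector to each state-action pair and is uniformly bounded. Define
$$Q_\theta=\bar\theta,\qquad x_\theta=\theta-Q_\theta,\qquad V_\theta(s)=\alpha\log\sum_ae^{Q_\theta(s,a)/\alpha},\qquad \pi_\theta=e^{(Q_\theta-V_\theta)/\alpha}.$$
A sorted vector of mean zero, such as $x_\theta(s,a)$, is called a *shape*. Applying DSAC's optimality operator and then $\Pi$ gives
$$(\mathcal T\theta)(s,a)=\Pi\,\mathrm{Law}\Big(R(s,a)+\gamma\big[\theta(s',A)_I-\alpha\log\pi_\theta(A|s')\big]\Big).$$
Here $A\sim\pi_\theta(\cdot|s')$, the index $I$ is uniform on $\{1,\dots,N\}$, and $R,A,I$ are independent.

This is the DSAC update with fixed fractions, one tabular critic, exact quantile regression without Huber smoothing, and an exact actor. We write $\theta_{k+1}=\mathcal T\theta_k$.

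**Lemma 1 (Mean and Shape).** *Let $u(s,a)=\Pi\,\mathrm{Law}\big(R-r+\gamma\,x_\theta(s',A)_I\big)$. Then*
$$Q_{\mathcal T\theta}=r+\gamma V_\theta(s')+\bar u,\qquad x_{\mathcal T\theta}=u-\bar u.\tag{1}$$
*Moreover, if the noise is at most $\sigma$, then $|Z^*-Q^*|\le\sigma H$ almost surely.*

For $\sigma=0$, the last statement is the path consistency of Nachum et al. (2017). In that case the table $\theta^*$ whose atoms all equal $Q^*$ represents $Z^*$ exactly. On tables of point masses, $\mathcal T$ is then soft value iteration, so $\theta^*$ is a fixed point.

### 3.2 The Horizon Threshold

**Theorem 1 (Stability).** *Let $H<N+1$, so that $q=\gamma(1+1/N)<1$. In every MDP with deterministic transitions and noise at most $\sigma$, for every $\alpha>0$ and every initial table,*
$$\limsup_k\|Q_{\theta_k}-Q^*\|\le\frac{\sigma H}{N(1-q)},\qquad \limsup_k\|V^*-V^{\pi_{\theta_k}}\|\le\frac{2\sigma H^2}{N(1-q)}.$$
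*If $\sigma=0$, then $\theta_k\to\theta^*$ geometrically.*

The factor $1+1/N$ comes from recentering a shape after projection. The next result shows that growth of this order can be sustained from step to step.

**Theorem 2 (Instability).** *Let $N\ge64$, $H\ge2000N$ and $\alpha>0$. There are a deterministic MDP with two actions and at most $85N$ states, and a radius $\rho>0$, with the following property. Every neighborhood of $\theta^*$ contains a table $\theta_0$ with $Q_{\theta_0}=Q^*$ such that $\|\theta_k-\theta^*\|>\rho$ for some $k$. The same holds for the damped iteration $\theta_{k+1}=(1-\iota)\theta_k+\iota\mathcal T\theta_k$, for every $\iota\in(0,1]$.*

Theorem 2 is a local statement. With suitable rewards, the amplified error becomes large and permanent.

**Theorem 3 (Persistent Loss).** *Let $N\ge64$, $H\ge2000N$ and $0<\alpha\le1/(100\log(2N+1))$. Each MDP below has two actions, deterministic transitions, and rewards in $[-1,1]$.*

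*(a) For every $\sigma\in(0,1]$, there is an MDP with $O(H+N\log(N/\sigma))$ states and noise at most $\sigma$, confined to one state, in which $\theta_k$ converges to the same limit from every initial table. The policy of this limit has loss at least $H/100$.*

*(b) There is a deterministic MDP with countably many states in which $\mathcal T$ has a fixed point whose policy has loss at least $H/100$.*

*(c) For some horizon $H'\in[H,H+41]$, statement (b) holds at horizon $H'$ with finitely many states.*

In (a), every $Z^*(s,a)$ is within $\sigma H$ of a point mass, while the loss bound does not depend on $\sigma$. So in this range no guarantee that is uniform over state spaces can vanish with the error of representing $Z^*$.

Some restriction on the horizon in (c) is necessary. In a finite deterministic MDP, (1) shows that a fixed point satisfies $x_\theta=\gamma Bx_\theta$, where the rational matrix $B$ selects atoms and centers them. If $\gamma$ is transcendental, this forces $x_\theta=0$ and hence $\theta=\theta^*$.

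### 3.3 Which Components Matter

In a deterministic MDP, each of the following changes removes the instability.

- With a single greedy action and no entropy bonus, nothing is mixed. Shapes shrink by $\gamma$, and means follow value iteration.
- Without the projection, the term $\bar u$ vanishes and shapes again shrink by $\gamma$.
- With the policy frozen, the update is a $\gamma$-contraction (Dabney et al., 2018).

A natural repair is to correct the mean after projecting, but this fails. Averaging over quantile cells, as in the 2-Wasserstein projection used by Achab and Neu (2021), succeeds.

**Proposition 1.** *(a) Suppose that each projected vector is translated to have the mean of its target. Then, in the MDP of Theorem 2, there are initial tables arbitrarily close to $\theta^*$ whose iterates are unbounded.*

*(b) Suppose instead that $(\Pi\nu)_i$ is replaced by the average of the quantile function of $\nu$ over $((i-1)/N,i/N)$. Then $\theta_k\to\theta^*$ in every deterministic MDP, for all $N$ and $\gamma$.*

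All proofs are in Appendix A.

## 4 A Rounding Amplifier

### 4.1 Gates and Drifts

Consider a state whose two actions have probabilities $1-w$ and $w$, and shapes $h$ and $p$. By (1), a predecessor with a deterministic reward receives the shape $\gamma G_w(h,p)$, where
$$U_w(h,p)=\Pi\big((1-w)\,\mathrm{Law}(h)+w\,\mathrm{Law}(p)\big),\qquad G_w(h,p)=U_w(h,p)-\overline{U_w(h,p)}.$$
We call $G_w$ a *gate*.

For $k\in\{1,2\}$, the *$k$-drift of $h^0$ toward $p$* is the sequence
$$h^{j+1}=G_w(h^j,p)=U_w(h^j,p)+d_j,\qquad w=\tfrac1{2k+1},$$
where the scalar $d_j$ restores mean zero. Rounding ignores count differences of at most $k$. A few atoms can therefore survive every mixture while the shifts $d_j$ carry them along. Define
$$E_j^\pm=\int\big(\pm(n_{h^j}-n_p)-k\big)_+\,dt,\qquad \Delta_j^\pm=\sum_{l<j}(\pm d_l)_+.$$
Set $p_i=-\infty$ for $i<1$ and $p_i=+\infty$ for $i>N$.

**Lemma 2 (Drift).** *For $N>k$, any shapes $h^0,p$, and all $i,j$,*
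$$E_j^\pm\le e^{-j/(3N)}E_0^\pm,\qquad \Delta_j^\pm\le E_0^\pm/k,\tag{2}$$
$$\min(h_i^0+\Delta_j^+,\;p_{i+k})-\Delta_j^-\;\le\; h_i^j\;\le\;\max(h_i^0,\;p_{i-k})+\Delta_j^+.\tag{3}$$

### 4.2 The Circuit

For a shape $x$, define $\Phi(x)$ in four stages.

1. Let $y$ be the result of $21N$ steps of the 2-drift of $0$ toward $x$.
2. Let $z=G_{1/3}(x,y)$.
3. Let $h$ be the result of $21N$ steps of the 1-drift of $x$ toward $z$.
4. Apply $G_{N/(2N+1)}(\cdot,0)$ twice to $h$, and call the result $\Phi(x)$.

This circuit has depth $D=42N+3$.

**Lemma 3 (Amplification).** *For every $N\ge64$, there are a shape $x^\star$ and a number $\lambda\ge1.025$ such that $\Phi(x^\star)=\lambda x^\star$. The shape satisfies $x_N^\star=1$, $x^\star_{N-1}\le0.002$ and $x_1^\star\ge-0.1$. On this input, every intermediate shape has norm at most $2$.*

### 4.3 Toy Example

The following informal picture motivates the circuit and is not used in the proofs. Take $N$ large, and list only the atoms that are far from zero. The other atoms sit just below zero and balance the mean.

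Start from $x\approx[1]$. A drift moves its surviving atoms until their sum matches that of its target, so Stage 1 gives $y\approx[\frac13,\frac13,\frac13]$. In Stage 2, the average count on $(0,\frac13)$ is $\frac53$, which rounds up to $2$. Hence $z\approx[1,\frac13]$, whose sum is $\frac43$.

Stage 3 matches this larger sum and gives $h\approx[\frac{10}9,\frac19,\frac19]$. Stage 4 rounds the count $3$ down to $2$ and then to $1$, leaving $\Phi(x)\approx[\frac{10}9]$.

## 5 Conclusions, Discussion and Future Work

Entropy makes the policy mix actions, and a quantile critic rounds these mixtures. Policy improvement then recenters the rounded distributions, which lets the rounding errors compound. For $N\ge64$, discounting controls this effect in all deterministic MDPs up to a horizon of order $N$, and no further.

The constants $1$ and $2000$ leave a gap. The setting $N=64$, $\gamma=0.99$ of Ma et al. (2025) lies inside it, and their main experiments use random fractions, the Huber loss and neural networks. We make no claim about those experiments. Open questions include the best constant, the least $N$ that permits instability, and the behavior of random fractions.

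## A Proofs

We begin with four elementary properties of the projection. Integrals are over $t\in\mathbb R$ unless limits are shown, and $[b]$ denotes the integer nearest to $b$.

**(P1)** We have $(\Pi\nu)_i>t$ exactly when $\nu((-\infty,t])<\frac{2i-1}{2N}$. So $n_{\Pi\nu}(t)$ is $N\nu((t,\infty))$ rounded to the nearest integer, with ties rounded down.

**(P2)** For a vector $u$ and a bounded law $\nu$,
$$N(\bar u-\mathrm{mean}\,\nu)=\int\big(n_u(t)-N\nu((t,\infty))\big).$$
In particular, $\int(n_u-n_v)=0$ for any two shapes. If $\nu$ is supported in $[-b,b]$, then so is $\Pi\nu$, and by (P1) their means differ by at most $b/N$.

**(P3)** Moving every outcome of a random variable by at most $b$ moves each quantile by at most $b$. Hence each gate is continuous in its two shapes. Also, $\Pi$ commutes with increasing affine maps, so gates are positively homogeneous.

**(P4)** Let $w$ have an odd denominator that is at most $2N+1$. Integer multiples of $w$ stay at distance at least $1/(2(2N+1))$ from the half-integers. By (P1),
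$$n_{U_w(h,p)}=n_h-[w(n_h-n_p)].$$
Since $|n_h-n_p|\le N$, we also have $U_{w'}=U_w$ on all pairs of shapes whenever $|w'-w|<1/(2N(2N+1))$. Every gate below has such a weight $w$.

### A.1 Lemma 1

*Proof.* By the definition of $\pi_\theta$,
$$\theta(s',A)_I-\alpha\log\pi_\theta(A|s')=x_\theta(s',A)_I+V_\theta(s').$$
Since $\Pi$ commutes with translations, (1) follows.

Along a trajectory,
$$r(s_t,a_t)-\alpha\log\pi^*(a_t|s_t)=V^*(s_t)-\gamma V^*(s_{t+1}).$$
The discounted sum telescopes, giving $Z^*=Q^*+\sum_{t\ge0}\gamma^t(R_t-r(s_t,a_t))$. ∎

### A.2 Theorem 1

*Proof.* Put $b_k=\sigma+\gamma\|x_{\theta_k}\|$. By (P2), the vector $u$ in (1) satisfies $\|u\|\le b_k$ and $|\bar u|\le b_k/N$. Hence
$$b_{k+1}\le\sigma+qb_k,\qquad \|Q_{\theta_{k+1}}-Q^*\|\le\gamma\|Q_{\theta_k}-Q^*\|+b_k/N.$$
These recursions give the first bound, and geometric convergence when $\sigma=0$.

For any policy $\pi$,
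$$(V^*-V^\pi)(s)=\sum_a\pi(a|s)\Big(\alpha\log\frac{\pi(a|s)}{\pi^*(a|s)}+\gamma(V^*-V^\pi)(f(s,a))\Big).$$
Since $|\alpha\log(\pi_\theta/\pi^*)|\le2\|Q_\theta-Q^*\|$, the loss of $\pi_\theta$ is at most $2H\|Q_\theta-Q^*\|$. ∎

### A.3 Lemma 2

*Proof.* Fix $j$. Put $e=n_{h^j}-n_p$, $u=U_w(h^j,p)$ and $g^\pm=\int(\pm[we])_+$. By (P2) and (P4), $Nd_j=g^+-g^-$, so $(\pm d_j)_+\le g^\pm/N$.

The map $e\mapsto[we]$ is odd and vanishes for $|e|\le k$. For integers $e>k$,
$$w(e-k)\le[we]=\lceil w(e-k)\rceil\le e-k.$$
Thus replacing $h^j$ by $u$ lowers $E^\pm$ by exactly $g^\pm$, and $g^\pm\ge wE_j^\pm$.

Next consider the shift. An upward shift by $d$ raises all counts, so it cannot increase $E^-$. The integrand of $E^+$ equals $((n_u-k)_+-n_p)_+$, and $(n_u-k)_+$ is the count function of the lowest $N-k$ atoms. So the shift increases $E^+$ by at most $(N-k)d$. Downward shifts are symmetric. Therefore
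$$E_{j+1}^\pm\le E_j^\pm-g^\pm+(N-k)(\pm d_j)_+\le E_j^\pm-kg^\pm/N.$$
The decrement $kg^\pm/N$ is at least $E_j^\pm/(3N)$, because $kw\ge1/3$. It is also at least $k(\pm d_j)_+$. This proves (2).

The same rounding formula gives
$$\min(n_{h^j},n_p+k)\le n_u\le\max(n_{h^j},n_p-k).$$
Since $u_i>t$ is equivalent to $n_u(t)\ge N-i+1$, this says
$$\min(h_i^j,p_{i+k})\le u_i\le\max(h_i^j,p_{i-k}).$$
Adding $d_j$ and inducting on $j$ proves (3). ∎

### A.4 Lemma 3

*Proof.* Set $\beta=0.025$, $\varepsilon=0.002$ and $\eta=0.001$. Let $\mathcal K$ be the set of shapes satisfying
$$x_N=1,\qquad \sum_{i<N}(x_i)_+\le\varepsilon,\qquad x_1\ge-4\beta,\qquad x_3\ge-3\beta,\qquad x_{11}\ge-2\beta.$$
This set is compact and convex, and it contains $(-\frac1{N-1},\dots,-\frac1{N-1},1)$. We show that for every $x\in\mathcal K$,
$$\Phi(x)_N\ge1.025\quad\text{and}\quad\Phi(x)/\Phi(x)_N\in\mathcal K.$$
By (P3), Brouwer's fixed point theorem then provides $x^\star$.

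Fix $x\in\mathcal K$. Then $x_{N-1}\le\varepsilon$ and $\int_0^\infty(n_x-1)_+\le\varepsilon$. The negative atoms of $x$ have total magnitude at most $1+\varepsilon$, so $x_{43}\ge-(1+\varepsilon)/43\ge-\beta$.

**Stage 1.** Here $E_0^+\le1+\varepsilon$ and $E_0^-\le\varepsilon$. Let $\kappa$ be the total upward shift, and put $e=n_y-n_x$. Since $1.002\exp(-7)<\eta$, Lemma 2 gives
$$\int(\pm e-2)_+\le\eta,\qquad \kappa\le0.501,\qquad y_N\le\kappa+\varepsilon,\qquad y_i\ge\min(\kappa,x_{i+2})-\eta.\tag{4}$$
In particular, all atoms of $y$ lie in $[-0.1,0.503]$.

Outside $[-0.1,1)$ we have $e=0$, and on $[y_N,1)$ we have $e\le-1$. Hence
$$0=\int e\le2(y_N+0.1)+\eta-(1-y_N).$$
So $y_N\ge0.266$, and (4) yields $\kappa\ge0.264$ and $y_{N-2}\ge0.263$.

**Stage 2.** Write $z=u-c$, where $u=U_{1/3}(x,y)$ and $c=\bar u$. Then
$$n_u=\big[\tfrac23n_x+\tfrac13n_y\big]=n_x+[e/3].$$
The average count is $N$ for $t<-0.1$, at least $5/3$ for $t<0.263$, at least $2/3$ for $t<1$, and zero for $t\ge1$. Thus
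$$u_1\ge-0.1,\qquad u_{N-1}\ge0.263,\qquad u_N=1.\tag{5}$$

Let $2\le i\le N-2$ and $t<x_{i+1}-\eta$. Then $n_x(t)\ge N-i$. Since $x_{i+1}<\kappa$, (4) gives $y_{i-1}>t$, so $n_y(t)\ge N-i+2$. The average count therefore rounds to at least $N-i+1$. This shows
$$u_i\ge x_{i+1}-\eta\qquad(2\le i\le N-2).\tag{6}$$

We next bound $c$. The rounding errors are at most $1/3$ and vanish outside $[-0.1,1)$, so (P2) gives $c\le1.1/(3N)\le0.006$. For the sign of $c$, use $Nc=\int[e/3]$. The integrand is at least $1$ on $[\varepsilon,0.263)$. It is negative only where $e\le-2$, which requires $t\in[-0.1,\varepsilon)$. There its magnitude is at most $1+(-e-2)_+$. Hence $Nc\ge0.261-0.102-\eta>0$.

It follows that $n_z\le n_u$. Moreover, $[e/3]\le1+(e-2)_+$ everywhere, and $[e/3]>0$ requires $t\in[-0.1,0.503)$. By (4),
$$\int(n_z-n_x-1)_+\le\eta,\qquad \int(n_z-n_x)_+\le0.61.\tag{7}$$
On $[\varepsilon,z_{N-2})$ the first integrand is at least $1$, so $z_{N-2}\le\varepsilon+\eta$.

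**Stage 3.** By (7) and (P2), this drift starts with $E_0^-\le\eta$ and $E_0^+\le0.61$. Let $\delta$ be its total upward shift, and put $T=h_N$ and $t_0=\delta+\varepsilon+\eta$. Lemma 2 shows that the total downward shift is at most $\eta$, and that
$$\delta\le0.61,\qquad 1+\delta-\eta\le T\le1+\delta,\qquad h_{N-1}\le t_0,\qquad \int(n_h-n_z-1)_+\le\eta.\tag{8}$$

Split the integral $\int(n_h-n_z)=0$ at $z_1$ and $t_0$.

- The part below $z_1$ is nonpositive, because $n_z=N$ there.
- The part over $[z_1,t_0)$ is at most $t_0-z_1+\eta$, by (8).
- The part above $t_0$ is at most $(1+\delta-t_0)-(z_N+z_{N-1}-2t_0)$.

Adding these bounds and using (5) gives
$$1+3\delta+2\varepsilon+3\eta\ \ge\ z_1+z_{N-1}+z_N\ \ge\ 1.163-3c\ \ge\ 1.145.$$
Therefore $\delta\ge0.046$ and $T\ge1.045$.

For $i\le N-3$, (3) and (6) give $h_i\ge\min(x_i+0.045,\;x_{i+2}-0.008)$. Taking $i=1,9,41$, and using $x_9\ge x_3$ and $x_{41}\ge x_{11}$, we obtain
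$$h_1\ge-3\beta-0.008,\qquad h_9\ge-2\beta-0.008,\qquad h_{41}\ge-\beta-0.008.\tag{9}$$
Finally, write $n_h-3=(n_h-n_z-1)+(n_z-n_x-1)+(n_x-1)$. By (7) and (8),
$$\int_0^\infty(n_h-3)_+\le2\eta+\varepsilon=2\varepsilon.\tag{10}$$

**Stage 4.** For integers $0\le m\le N$, we have $[\frac{N+1}{2N+1}m]=\lceil m/2\rceil$. So for a shape $v$, the operation $U_{N/(2N+1)}(v,0)$ halves and rounds up two counts: the number of atoms above $t$ for $t\ge0$, and the number at or below $t$ for $t<0$. Its top atom is $v_N$, its second-highest atom is at most $(v_{N-1})_+$, and its $j$-th atom is at least $\min(v_{2j-1},0)$ for $2j-1\le N$.

Let $c(v)$ be its mean. Apply (P2) to the equal mixture of $v$ and $0$, which has mean zero. With $|\cdot|$ denoting Lebesgue measure, this gives
$$2Nc(v)=\big|\{t\ge0:n_v(t)\text{ is odd}\}\big|-\big|\{t<0:N-n_v(t)\text{ is odd}\}\big|.$$
Hence
$$v_N-(v_{N-1})_++v_1\ \le\ 2Nc(v)\ \le\ v_N.$$

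For $v=h$, the left side is at least $0.9$ by (8) and (9). So $0\le c(h)\le T/(2N)\le0.013$. In the second application, the left side is at least $0.9-2c(h)>0$. Both recenterings are therefore downward, and together they amount to at most $T/N$.

Write $x'=\Phi(x)$. We conclude that
$$x'_N\ge T(1-1/N)\ge1.025,\qquad x'_j\ge\min(h_{4j-3},0)-T/N\quad(j=1,3,11).$$
Now $T/N\le x'_N/63\le0.016\,x'_N$ and $0.008+0.016<\beta$. So (9) shows that $x'/x'_N$ meets the three lower bounds defining $\mathcal K$.

For $t\ge0$ we have $n_{x'}(t)\le\lceil n_h(t)/4\rceil$. Every integer $m\ge0$ satisfies $(\lceil m/4\rceil-1)_+\le\frac12(m-3)_+$. By (10),
$$\sum_{i<N}(x'_i)_+=\int_0^\infty(n_{x'}-1)_+\le\varepsilon.$$
Thus $x'/x'_N\in\mathcal K$. Since (2) and (3) hold at every step of both drifts, the bounds above also keep all intermediate atoms in $[-2,2]$. ∎

### A.5 Theorem 2 and Proposition 1

**From the circuit to states.** Arrange $\Phi$ in $D$ layers, so that each gate reads only the preceding layer and the constant $0$. To do this, carry $x$ and then $z$ forward with copy gates $G_{1/3}(v,v)=v$. Each layer has at most two gates.

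Turn each gate into a state $s$ whose two actions lead to its two inputs. Let $w_s(0)$ and $w_s(1)$ be its weights, $\ell(s)\in\{1,\dots,D\}$ its layer, and $\mathrm{val}(s)$ its output when the circuit's input is $x^\star$. We call this set of states a *block*. The constant $0$ becomes an absorbing state $o$, with weights $(2/3,1/3)$.

For $H\ge2000N$, we have $D\log(1/\gamma)\le43N/(H-1)\le0.0216$, while $\log\lambda\ge0.0246$. Hence
$$g:=\lambda\gamma^D\ge e^{0.003}.\tag{11}$$

*Proof of Theorem 2.* Take one block, and use its output state as its input. With $o$, there are at most $2D+1\le85N$ states. Set $r(s,a)=\alpha\log w_s(a)$. The optimality equations are then solved by $V^*=0$ and $\pi^*(\cdot|s)=w_s$.

Define $\xi(s)=\lambda^{-\ell(s)/D}\mathrm{val}(s)$ and $\xi(o)=0$. At the output state, $\xi=x^\star$. By homogeneity, every state satisfies
$$G_{w_s(1)}\big(\xi(f(s,0)),\,\xi(f(s,1))\big)=\lambda^{1/D}\xi(s).$$
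Put $\zeta(s,a)=\xi(f(s,a))$ and $\mu=\gamma\lambda^{1/D}$. Then $\zeta\ne0$, and $\mu>1$ by (11).

Choose $\rho>0$ so that $\|\theta-\theta^*\|\le\rho$ keeps $\pi_\theta$ within the tolerance of (P4) around $\pi^*$. For such $\theta$ and any $b>0$, (1) gives
$$x_\theta=b\zeta\quad\Longrightarrow\quad x_{\mathcal T\theta}=\mu b\zeta.$$

Start from $\theta_0=\theta^*+b\zeta$, with $b>0$ arbitrarily small. If the damped iterates all stayed within $\rho$ of $\theta^*$, their shapes would be $(1+\iota(\mu-1))^kb\zeta$. These are unbounded, which contradicts $\|x_\theta\|\le2\|\theta-\theta^*\|$. Taking $\iota=1$ covers the undamped iteration. ∎

*Proof of Proposition 1.* (a) The translation deletes $\bar u$ from the mean update in (1) and leaves the shape update unchanged. Starting from $\theta^*+b\zeta$, the means stay at $Q^*$ and the policy stays at $\pi^*$. The shapes therefore equal $\mu^kb\zeta$ for all $k$.

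(b) Cell averaging commutes with translations, preserves the mean, and stays in the convex hull of the support. So (1) holds with $\bar u=0$ and $\|u\|\le\gamma\|x_\theta\|$. The means follow soft value iteration, and the shapes tend to zero. ∎

### A.6 Theorem 3

*Proof.* **Step 1: prescribing a fixed point.** Suppose we are given two-action transitions, weights $w_s$, and uniformly bounded shapes $\xi(s)$ such that
$$U_{w_s(1)}\big(\gamma\xi(f(s,0)),\,\gamma\xi(f(s,1))\big)=\xi(s)+c(s)\tag{12}$$
for scalars $c(s)$. Set
$$r(s,a)=\alpha\log w_s(a)-c(s),\qquad \theta^\circ(s,a)=r(s,a)+\gamma\xi(f(s,a)).$$
Then $Q_{\theta^\circ}=r$, $V_{\theta^\circ}=-c$ and $\pi_{\theta^\circ}(\cdot|s)=w_s$. In (1) we get $u=\gamma(\xi(s')+c(s'))$, so $\mathcal T\theta^\circ=\theta^\circ$.

**Step 2: a chain of blocks.** Put $M=N/4$. Take blocks $j=1,2,\dots$, where the input of block $j$ is the output state of block $j+1$. In block $j$, set
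$$\xi(s)=Mg^{-j}\gamma^{\ell(s)}\,\mathrm{val}(s),$$
and set $\xi(o)=0$. The output state of block $j$ then has shape $Mg^{-(j-1)}x^\star$. So (12) holds by homogeneity, with $c(s)$ the mean of its left side. In particular, $c(o)=0$ and $V^*(o)=0$.

**Step 3: a profitable corridor.** Let $K=\lceil H\rceil$. Add states $b_j,\tilde b_j$ for $1\le j\le K$, and put $b_{K+1}=o$. Their transitions and weights are as follows.

| State | Action 0 leads to | Action 1 leads to | Weight of action 1 |
|---|---|---|---|
| $b_j$ | $o$ | $\tilde b_j$ | $1/3$ |
| $\tilde b_j$ | output state of block 1 | $b_{j+1}$ | $1/(2N+1)$ |

Define their shapes and scalars by (12), working backward from $j=K$.

By (P4), a gate of weight $1/(2N+1)$ returns its first input. So $\xi(\tilde b_j)=\gamma Mx^\star$ and $c(\tilde b_j)=0$.

The gate at $b_j$ computes $\gamma^2M\,U_{1/3}(0,x^\star)$. The rounding error of $U_{1/3}(0,x^\star)$ equals $-1/3$ on $[0.002,1)$, is at most $1/3$ on $[-0.1,0.002)$, and vanishes elsewhere. By (P2),
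$$c(b_j)\le-\frac{0.896\,\gamma^2M}{3N}\le-0.07.$$

All gate inputs have norm at most $2M$, so $|c(s)|\le2M/N=1/2$ at every state. The temperature bound gives $|\alpha\log w_s(a)|\le0.01$. Thus all rewards lie in $[-1,1]$.

Taking action 1 throughout the corridor earns at least $0.07-0.02=0.05$ per pair of steps. Since $V^*\ge Q^*$ and $V^*(o)=0$,
$$V^*(b_1)\ge0.05\,\frac{1-\gamma^{2K}}{1-\gamma^2}\ge0.05\,(1-e^{-2})\,\frac H2\ge0.02H.$$

The policy $\pi=\pi_{\theta^\circ}$ instead moves from $b_1$ to $o$ with probability $2/3$, and $Q^*(b_1,0)=r(b_1,0)\le1/2$. Using $Q^\pi\le Q^*$,
$$V^\pi(b_1)\le\tfrac23\cdot\tfrac12+\tfrac13V^*(b_1)+\alpha\log2.$$
Its loss is therefore at least $\frac23(0.02H)-1\ge H/100$. This proves (b).

**Step 4: proof of (a).** By (11), there is $J=O(\log(N/\sigma))$ with $Mg^{-J}\le\min(\sigma,1/4)$. Keep blocks $1,\dots,J$, and let the input of block $J$ be a new state $s_\bullet$. Give it the shape $\xi(s_\bullet)=Mg^{-J}x^\star$, weights $(2/3,1/3)$, and $c(s_\bullet)=0$.

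Both actions at $s_\bullet$ lead to $o$ and pay
$$R(s_\bullet,a)=\alpha\log w_{s_\bullet}(a)+\xi(s_\bullet)_{I'},$$
where $I'$ is a uniform index. This is the only random reward. It lies in $[-1,1]$, and its noise is at most $\sigma$.

Set $\theta^\circ(s_\bullet,a)=r(s_\bullet,a)+\xi(s_\bullet)$. Since $V_{\theta^\circ}(o)=0$ and the shapes at $o$ vanish, $\mathcal T$ fixes these entries. A predecessor of $s_\bullet$ sees $V_{\theta^\circ}(s_\bullet)=0$ and $u=\gamma\xi(s_\bullet)$. So $\theta^\circ$ is again a fixed point, and the loss bound of Step 3 is unchanged.

It remains to prove convergence from an arbitrary table. After one update, the two actions at $o$ have the same shape. From then on, that shape shrinks by $\gamma$ at each step and the means at $o$ follow soft value iteration. So the entries at $o$ converge to those of $\theta^\circ$. By (P3), the entries at $s_\bullet$ do too.

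The remaining states can be ordered after these two so that every transition leads to an earlier state. Each remaining entry $(\mathcal T\theta)(s,a)$ depends only on $\theta(f(s,a),\cdot)$. By (P3) and (P4), it is continuous at $\theta^\circ$. Induction along the order gives $\theta_k\to\theta^\circ$.

**Step 5: proof of (c).** Append copy gates to a block so that it has $D'\ge D$ layers, and use the discount $\gamma'=\lambda^{-1/D'}$. The block's gain is then $\lambda\gamma'^{D'}=1$. So Step 2 works with a single block whose output state is also its input.

The corresponding horizon is $\varphi(D'/\log\lambda)$, where $\varphi(t)=1/(1-e^{-1/t})$. The function $\varphi$ tends to infinity, and
$$\varphi'(t)=\big(2t\sinh\tfrac1{2t}\big)^{-2}\in(0,1].$$
At $D'=D$ the horizon is below $H$, by (11). Each increment of $D'$ raises it by at most $1/\log\lambda<41$. Hence some $D'$ gives a horizon $H'\in[H,H+41]$. Attaching the corridor of Step 3 at this horizon gives a finite deterministic MDP with a fixed point whose policy has loss at least $H'/100$. ∎
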